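# A FINITE PARTIALLY OBSERVED DECISION PROCESS WITH AN OPTIMAL POLICY BUT NO OPTIMAL BOREL MAP FROM POSTERIORS TO ACTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Sawaragi and Yoshikawa [12] reduced a Markovian decision process with incomplete state observation (MDP–II) to a completely observed process whose state is the posterior distribution. Their reduction covers the discounted, negative and positive bounded cases. In the discounted case they deduced that, whenever an optimal policy exists, some Borel map from posteriors to actions is optimal ([12], Theorem 5(c)). The results of Strauch [13] give the same conclusion in the negative case.

Less is known in the positive bounded case. On a countable state space, an optimal policy can be replaced by a stationary one (Blackwell [1]; see also Ornstein [11]). On a Borel state space, Orkin [10] obtained a stationary policy that is optimal outside a null set of any prescribed probability. The counterexamples of Ornstein [11] and of Blackwell and Ramakrishnan [2] concern uniform near-optimality and use specially constructed uncountable state spaces. For finite partially observed models, the examples in [3] concern policies that see only the support of the posterior.

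We construct an MDP–II in the positive bounded case, with finitely many states, actions and signals and with rational data, in which one Borel policy is optimal for all priors but no Borel map from posteriors to actions is. Allowing the map to depend on time does not help. Thus Theorem 5(c) of [12] cannot be extended to the remaining case, and Orkin's null set cannot be removed even for the posterior process of a finite model. A non-Borel optimal map does exist, so the obstacle is measurability alone. As in [12], stationary policies are nonrandomized; randomized ones are not treated here.

Several known ideas enter the proof. The betting game of Section 3 is a variant of the Big Match on the natural numbers studied in [9] and [6], and Lemma 2 follows the arguments used for that game. Theorem 1 adapts the determinacy method of Marks [7]; see also [4]. The model represents signed linear maps by stochastic matrices, as in Turakainen [14], and compares two counts through exponentially small probabilities, as in Freivalds [5]. The main task is to combine these devices so that many different decisions are exactly tied while the optimal return is attained at every prior.

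**2. Definitions and notation.** The sets $S$, $A$ and $M$ of states, actions and signals are finite. The law of motion is $q^s(s'\mid s,a)$, the signal law is $q^m(m\mid s')$, and the reward is $r^s(s,a)\ge 0$. There is no discounting. Let $\Phi$ be the simplex of probabilities on $S$.

A *policy* $\omega$ chooses $a_n$, possibly at random, as a Borel function of the prior $\varphi_0\in\Phi$ and of $a_0,m_1,\dots,a_{n-1},m_n$. Its expected total reward is $J(\omega)(\varphi_0)$. The *positive bounded case* is the one in which $V=\sup_\omega J(\omega)$ is bounded, and we assume this throughout. A policy is *optimal* if $J(\omega)=V$ on all of $\Phi$.

Let $\varphi_n$ be the posterior of the state at time $n$. A *Markov I-policy* takes $a_n=f_n(\varphi_n)$, where the maps $f_n:\Phi\to A$ are Borel. It is *stationary* if $f_n$ does not depend on $n$.

A *plan* is a policy that ignores the prior. Its return is linear in the prior, so $V$ extends to a positively homogeneous Lipschitz function of a nonnegative measure $\mu$ on $S$. The *successors* of $\mu$ under $a$ are the measures

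$$\mu^{a,m}(s')=\sum_s\mu(s)\,q^s(s'\mid s,a)\,q^m(m\mid s'),\qquad m\in M.$$

Separating the first step of a plan gives

$$V(\mu)=\max_a\Big[\sum_s\mu(s)r^s(s,a)+\sum_mV(\mu^{a,m})\Big].\tag{1}$$

An action attaining this maximum is *conserving*. We call $\mu$ *solvable* if some plan attains $V(\mu)$. By (1), $\mu$ is solvable if all its successors under some conserving action are solvable.

LEMMA 1. *If every prior is solvable, there is an optimal policy.*

PROOF. Let $v_n(\varphi)$ be the largest $n$-step return obtainable with conserving actions only. Backward induction shows that $v_n$ is Borel and is attained by a Borel policy. A plan attaining $V(\varphi)$ almost surely uses only conserving actions, so $v_n\to V$ pointwise.

At $\varphi$, choose the least $n\ge1$ with $v_n(\varphi)\ge V(\varphi)/2$, and follow the policy attaining $v_n$ for $n$ steps. Then repeat from the posterior reached. All actions are conserving, so after $l$ blocks the expected reward collected and the expected value of $V$ add up to $V(\varphi_0)$. The second term is at most $2^{-l}V(\varphi_0)$. □

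**3. A betting game played on a tape.** A gambler plays against a house. A position is a pair of integers $(i,k)$, with *level* $i\ge1$ and $k\ge0$. The gambler may *wait*, which leads to $(i,k+1)$, or *bet*. After a bet the house names an integer $h\ge0$. A coin $e\in\{0,1\}$ is then tossed, with $P(e=1)=2^{-k}$, and play continues as follows.

| | $e=0$ | $e=1$ |
|---|---|---|
| $h=0$ | go to $(i+1,0)$ | the game ends |
| $h\ge1$ | go to $(i-1,0)$ | *restart* at $(h,0)$ |

The game also ends when the level falls to $0$. The gambler wants it to end.

LEMMA 2. (a) *The gambler has a strategy that ends the game almost surely, from any position $(i,0)$ and against any strategy of the house.*

(b) *If the gambler's decision is a function $\sigma(i,k)$ of the position, the house has a nonrandomized strategy under which the game started at $(1,0)$ lasts forever with positive probability.*

PROOF. (a) The restarts divide the play into rounds. In a round beginning at level $i$, let the gambler wait $i$ times before every bet. Each coin then shows $1$ with probability $p=2^{-i}$, so the round is almost surely finite. Let $n_0$ and $n_1$ count its bets with $h=0$ and with $h\ge1$. Bets are made only at positive levels, so $n_1\le n_0+i$. Hence, for this round,

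$$P(\text{restart})=p\,En_1\le p\,En_0+i2^{-i}\le P(\text{end})+\tfrac12 .$$

Each round therefore ends the game with conditional probability at least $\frac14$.

(b) If $\sigma$ never bets at level $1$, there is nothing to prove. Otherwise the house can obtain, with positive probability, a restart at any level it likes. So we may assume that $\sigma$ bets at every level. Put $p_i=2^{-k}$, where $k$ is least with $\sigma(i,k)=\text{bet}$.

If $\sum p_i<\infty$, the house obtains a restart at a level $h$ with $\sum_{i\ge h}p_i<1$, and names $0$ from then on.

If $\sum p_i=\infty$, choose $h_n\ge1$ with $\prod_{i\le h_n}(1-p_i)\le2^{-n-1}$ for $n\ge1$. The house names $h_n$ whenever exactly $n-1$ restarts have occurred. The first restart has positive probability. Given that it occurs, the game ends with probability at most $\sum_{n\ge1}2^{-n-1}=\frac12$. □

We next replace the house by a sequence that the gambler can inspect in advance. Let $\mathbb N=\{0,1,\dots\}$. A *tape* is an element $y=(y_0,y_1,\dots)$ of $\mathbb N^{\mathbb N}$. Play on $y$ starts at position $(1,0)$, with a head at cell $1$.

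Suppose the head is at cell $p$. If the gambler bets, then $h=y_p$. Define the *route* $\rho$ to be $1$ after a wait and $2+e$ after a bet. Unless the game has ended, the head moves to cell

$$p+5+y_{p+\rho}.\tag{2}$$

The *time* at cell $p$ is $t(p)=\sum_{l<p}(y_l+1)$. A *rule* is a Borel function $F:\mathbb N^3\times\mathbb N^{\mathbb N}\to\{\text{wait},\text{bet}\}$. A gambler using $F$ makes the decision

$$F\big(t(p),\,i,\,k,\,(y_p,y_{p+1},\dots)\big).$$

He sees the time, the position and the entire future of the tape.

We shall use Martin's theorem [8]: an infinite two-person game of perfect information, with countably many choices at each move and a Borel winning set, is determined.

THEOREM 1. *For every rule $F$ there is a tape on which the game lasts forever with positive probability.*

PROOF. For each position $(i,k)$ we define an auxiliary game $G(i,k)$ between two players named Wait and Bet. It starts with a row of six empty cells numbered $-2,\dots,3$. Wait owns cells $-2,0,2,3$, and Bet owns cells $-1,1$.

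The players alternate, with Wait first. A player moves by writing natural numbers in any of his own empty cells, possibly none, and appending a nonempty finite row of cells on the right. The appended cells may be filled or empty, and the empty ones belong to him.

If some cell stays empty forever, the owner of the leftmost such cell loses. Otherwise, let $y_{-2},y_{-1},y_0,\dots$ be the final contents. The winner is the player named by

$$F\big(y_{-2}+y_{-1},\,i,\,k,\,(y_0,y_1,\dots)\big).$$

The winning set is Borel. Let $\sigma(i,k)$ name the player who has a winning strategy.

Regard $\sigma$ as a strategy of the gambler, and let $\tau$ be the house strategy given by Lemma 2(b). List as $v_1,v_2,\dots$ the histories of positive probability under $(\sigma,\tau)$ at which a decision is due, with parents before children. A history has at most two children, and they are reached by different routes. We shall build a tape on which $F$ reproduces this tree of histories.

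The tape grows as a finite row, some of whose cells are empty. To *open* a history $v$ with position $(i,k)$, append five empty cells, numbered $p_v-1,\dots,p_v+3$, and start a play of $G(i,k)$. Cell $l\ge0$ of this play is identified with tape cell $p_v+l$. Its cells $-2$ and $-1$ are *private* and do not lie on the tape. The player $\sigma(i,k)$ follows his winning strategy and is called the *agent* of $v$. We act as his opponent. If the agent is Wait, he makes his first move at once.

Begin by opening $v_1$, with $p_{v_1}=1$. At stage $n=1,2,\dots$ do the following.

(i) Open the children of $v_n$, and write $p=p_{v_n}$. If $\sigma$ waits at $v_n$, we own cell $p+1$. If it bets, we own cells $p,p+2,p+3$, and we write in cell $p$ the number named by $\tau$. For each child $v'$, reached by route $\rho$, write $p_{v'}-p-5\ge0$ in cell $p+\rho$. Write $0$ in any of these cells of ours that is still empty.

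(ii) Consider each open $v$. Once its agent has filled his private cell, copy that number into tape cell $p_v-1$. Once all tape cells to the left of $p_v-1$ are filled, write $t(p_v-1)+1$ in our private cell.

(iii) Take the existing agents in turn. For each, append a cell containing $0$ and let him move. Everything that has changed in his play since his last move, or since it was opened, is presented to him as a single move of ours.

These moves are legal. Nobody else writes in an agent's cells, and in his play every empty cell appended by someone else belongs to his opponent. Thus every play is infinite and is won by its agent.

We claim that every tape cell is eventually filled. Suppose that $l$ is the leftmost exception. It is not one of the cells handled in (i). If $l=p_v-1$, then our private cell for $v$ is filled and the agent's is not, so the agent loses. The only other possibility is that $l$ belongs to the agent of some $v$. Then $l\ge p_v$, so both private cells of $v$ are filled by (ii), and $l$ is the leftmost unfilled cell of his play. Again he loses. This proves the claim.

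We obtain a tape $y$. By (ii), the private cells of each $v$ are filled and add up to $t(p_v)$. Since the agent wins, the decision of $F$ at cell $p_v$ and the position of $v$ is the decision of $\sigma$. By (i) and (2), the tape answers as $\tau$ does and sends the head to the cell of the appropriate child. The play of $F$ on $y$ therefore has the law of the play of $\sigma$ against $\tau$. □

**4. Construction of the model.** There is an absorbing state $\dagger$, with reward $0$. Every other state is a triple $(c,e,\xi)$. The *coin* $e$ is $0$ or $1$. The *control* $c$ is one of

$$\text{decide},\quad (\rho,l)\ \ (1\le\rho\le3,\ 0\le l\le3),\quad\text{gate},\quad\text{skip},\quad\text{pad},\quad\text{free}.$$

The *place* $\xi$ belongs to $H=\{\star,1,2,3\}\cup\Theta$, where $\Theta=\{-1,1\}^4$. The signal is $\dagger$ in state $\dagger$, the pair $(\text{free},e)$ when $c=\text{free}$, and $c$ otherwise.

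The three kinds of place have different purposes. The mass on $\Theta$ stores a tape and a level. The mass on the *counter* places $1,2,3$ enforces the jumps (2). The mass on $\star$ is a prize, which is lost unless the control becomes free.

At each step the place is acted on by an *instruction*, which consists of

- a digit $d\in\{0,1\}$;
- a level operation $L\in\{\text{keep},\text{up},\text{down},\text{reset}\}$;
- a counter operation $K\in\{\text{idle},\text{load},\text{pass},\text{stop},\text{cash}\}$;
- a *claim* $j\in\{0,\dots,4\}$, where $0$ means no claim;
- an indication of whether the step is *seeded*.

The place $\star$ stays fixed and earns nothing, except when $c=\text{free}$. In that case the reward is $1$ and the system is absorbed, that is, it moves to $\dagger$.

A counter place either stays fixed or is absorbed. The table lists the data for places $1,2,3$ in order. There is one exception: if $j=4$, place $2$ is absorbed with reward $0$.

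| $K$ | probability of staying | reward |
|---|---|---|
| idle | $1,\ 1,\ 1$ | $0,\ 0,\ 0$ |
| load | $\frac14,\ \frac12,\ 1$ | $\frac34,\ \frac12,\ 0$ |
| pass | $0,\ \frac12,\ \frac14$ | $0,\ \frac12,\ \frac34$ |
| stop | $0,\ 0,\ 0$ | $0,\ 3,\ 0$ |
| cash | $0,\ 0,\ 0$ | $1,\ 1,\ 1$ |

For $z=(z_0,z_1,z_2,z_3)\in\mathbb R^4$, put $Bz=(z_0,\,3z_1-dz_0,\,z_2',\,z_3')$, where

$$(z_2',z_3')=\begin{cases}(z_2,\ z_3)&\text{for keep},\\ (z_2\pm z_0,\ z_3\pm2z_2+z_0)&\text{for up }(+)\text{ and down }(-),\\ (z_0,\ z_0)&\text{for reset}.\end{cases}$$

Define also the linear forms

$$\ell_d(z)=(2d-1)(4z_1-z_0),\qquad \kappa_1=-z_1,\quad\kappa_2=z_1-z_0,\quad\kappa_3=-z_3,\quad\kappa_0=\kappa_4=0 .$$

From $\theta\in\Theta$ the place moves to $\theta'\in\Theta$ with probability $(1+\theta'\cdot B\theta/50)/32$. These numbers are positive and have sum $\frac12$. In an unseeded step the system is absorbed with the remaining probability $\frac12$. In a seeded step it is absorbed with probability $\frac14$ and moves to each counter place with probability $\frac1{12}$. The reward at $\theta$ is the probability of absorption plus

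$$\big(\ell_d(\theta)+\kappa_j(\theta)\big)/28,$$

a term of absolute value at most $\frac14$.

An action is a list $(d,j,L,K,b)$ with $b\in\{0,1\}$. The instruction takes its digit and claim from the action, except that $j=4$ is read as $0$ unless $c=\text{gate}$. When $c=\text{free}$, the instruction also takes $L$ and $K$ from the action, the step is unseeded, and $c$ and $e$ do not change.

At the other controls the entries $L,K$ of the action are ignored. By default $L=\text{keep}$, $K=\text{idle}$, the step is unseeded and $e$ does not change. The departures from this default, and the next control if there is no absorption, are as follows.

(C1) At decide the step is seeded. If $b=0$ (*wait*), then $\rho=1$, and $e$ is replaced by $0$ with probability $\frac12$, independently of the motion of the place. If $b=1$ (*bet*), then $\rho=2+e$, and $e$ is replaced by $1$. For $\rho=2$, $L$ is up if $d=1$ and down if $d=0$. For $\rho=3$, $L$ is reset. The next control is $(\rho,d)$, except that $\rho=3$, $d=1$ leads to free.

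(C2) At $(\rho,l)$ with $d=0$ the control stays fixed; here $K=\text{load}$ if $l=\rho$, and $L=\text{up}$ if $(\rho,l)=(3,0)$. With $d=1$ the next control is $(\rho,l+1)$, or gate if $l=3$.

(C3) At gate with $b=0$ we have $K=\text{pass}$, and the next control is skip if $d=0$ and gate if $d=1$. With $b=1$ we have $K=\text{stop}$, and the next control is pad if $d=0$ and decide if $d=1$.

(C4) The controls skip and pad stay fixed if $d=0$. If $d=1$, they lead to gate and decide respectively.

(C5) If a claim is made, the instruction is still formed by (C1)–(C4), but $e$ does not change and the next control is free.

The model has $681$ states, $400$ actions and $19$ signals. Every reward is nonnegative and at most three times the probability of absorption at that step. Hence $V\le3$, and we are in the positive bounded case.

The *digits* of a tape $y$ are the terms $d_0,d_1,\dots$ of the sequence $0^{y_0}1\,0^{y_1}1\cdots$. Suppose that these digits are played, and that a visit to decide coincides with the first digit of cell $p$. Then (C1) and (C2) read cells $p,\dots,p+3$, perform the level change prescribed by the betting game, and make $y_{p+\rho}$ loads. Each pass then uses up one cell, and the stop uses up one more. If the numbers of passes and loads agree, the next visit to decide occurs at cell (2).

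**5. An optimal policy exists.** A *situation* is a nonnegative measure concentrated on the states with one control $c$. It is *working* if $c\ne\text{free}$. It consists of two measures $\nu_0,\nu_1$ on $H$, one for each value of $e$, and we put $\nu=\nu_0+\nu_1$. For any measure $\nu$ on $H$, write $|\nu|$ for its total mass and

$$u=(\nu(1),\nu(2),\nu(3)),\qquad w=\nu(\Theta),\qquad z=\sum_{\theta\in\Theta}\nu(\theta)\,\theta .$$

One instruction transforms $\nu$ into a measure $\nu'$ with

$$w'=w/2,\qquad z'=Bz/100,\qquad\nu'(\theta)=(w'+\theta\cdot z')/16 .\tag{3}$$

The expected reward of the step is

$$\text{absorbed mass}+\text{score}+\text{surplus}.\tag{4}$$

Here the *score* is $(\ell_d(z)+\kappa_j(z))/28$. The *surplus* is the reward earned at the counter places minus the mass absorbed from them. For $j\neq4$ it equals $-u_1$ at a pass, $2u_2-u_1-u_3$ at a stop, and $0$ otherwise.

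If counter mass $u$ undergoes $m$ loads, then $n$ passes and then a stop, its total surplus is

$$-4^{-m}u_1+2^{1-m-n}u_2-4^{-n}u_3 .\tag{5}$$

A seeded step adds counter mass of the form $(\alpha,\alpha,\alpha)$, which we call a *seed*. For a seed, (5) becomes

$$-\alpha\,(2^{-m}-2^{-n})^2 .\tag{6}$$

Before absorption, neither the coin nor the signals depend on the place. Fix a plan, the initial control and coin, and the outcomes of the randomizations in the plan and in (C1). The controls and instructions that occur as long as there is no absorption then form a fixed infinite sequence, which we call a *run*. The return of the plan is obtained by applying its runs to $\nu_e$, averaging over the randomizations, and summing over $e$.

LEMMA 3. (a) *For each measure $\nu$ on $H$, the largest return $\Psi(\nu)$ of any run is attained by a run with control free throughout. Every situation with control free is solvable.*

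(b) *A working situation is solvable if $z_1\le0$, or if $z_1\ge z_0$, or if $c=\mathrm{gate}$ and $u_2=0$.*

PROOF. (a) Let $\gamma(u)$ be the larger of $0$ and the supremum of (5) over $m,n\in\mathbb N$. No sequence of instructions obtains a larger total surplus from $u$. Indeed, a positive surplus requires a stop, loads after the first pass only reduce the middle term of (5), and claim $4$ only lowers the surplus. If $\gamma(u)>0$, the supremum is attained, because (5) is at most $2^{1-m-n}u_2$. If $\gamma(u)=0$, it is attained by cash. By (6), every seed has $\gamma=0$.

The score at step $n$ has absolute value at most $2^{-n}w/4$. The total score is therefore continuous on the compact space of sequences of triples $(d,L,j)$, and has a maximum $\Sigma$. By (4), no run earns more than $|\nu|+\gamma(u)+\Sigma$. At the control free, $K$ and $(d,L,j)$ can be chosen independently, and claim $4$ scores the same as no claim. So this bound is attained there.

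It follows that a free situation with known coin is solvable. The signal at free reveals the coin, so by (1) every free situation is solvable.

(b) For a first action $a$, let $r(a)$ be the expected reward, and let $\nu_e'$ be the measure on $H$ produced from $\nu_e$. No plan starting with $a$ earns more than

$$r(a)+\Psi(\nu_0')+\Psi(\nu_1').$$

If $a$ makes a claim, this bound is attained, since (C5) leads to free and reveals $e$. Under the three hypotheses, claim $1$, $2$ or $4$ respectively can be added to any action that makes no claim, without lowering $r(a)$ or changing $\nu_0',\nu_1'$. So the largest of the bounds is attained. □

For a tape $y$ with digits $d_n$, put $x(y)=\sum_{n\ge0}d_n3^{-n-1}$. This number determines $y$. We call $\nu$ *legible* if $(z_0,z_1)=\lambda(1,x(y))$ for some $\lambda>0$ and some tape $y$, and we then call $d_0$ the *correct digit*. Playing the correct digit preserves legibility and removes that digit from the tape.

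We have $0<x\le\frac16$ if $d_0=0$, and $\frac13<x\le\frac12$ if $d_0=1$. Hence

$$\ell_{d_0}(z)\ge\lambda/3,\qquad\ell_{1-d_0}(z)\le-\lambda/3,\qquad\kappa_1(z)<0,\qquad\kappa_2(z)<0 .\tag{7}$$

Let $U(\nu)\ge0$ be the total score of playing all the digits correctly, without claims. It depends only on $(z_0,z_1)$ and is proportional to $\lambda$. Put

$$N(\nu)=|\nu|+U(\nu).$$

A legible measure *has level $i$* if $z=\lambda(1,x(y),i,i^2)$, where $i$ is an integer. The four level operations replace $i$ by $i$, $i+1$, $i-1$ and $1$. A reset produces level $1$ whatever $z_2$ and $z_3$ were.

LEMMA 4. *Suppose that $\nu$ is legible, has a level, and satisfies $u_1=u_2=u_3$. Then no run earns more than $N(\nu)$ from $\nu$. A run that earns $N(\nu)$ plays every digit correctly, obtains total surplus $0$ from every seed, never makes claim $1$ or $2$, and makes claim $3$ only at level $0$. If $\nu(\star)>0$, it also reaches free.*

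PROOF. We bound the three terms of (4). The total absorbed mass is at most $|\nu|$, and the mass at $\star$ is absorbed only at free. The initial counter mass and each seed contribute total surplus at most $0$.

Since $\kappa_3=-z_0i^2$ along the whole run, (7) gives the assertions about the score when all digits are correct. Now suppose that the first wrong digit is played when $z_0=\lambda$. That step scores at least $\frac1{28}\cdot\frac{2\lambda}3$ less than the correct digit without a claim.

By (3), $\max(|z_0|,|z_1|)$ shrinks by a factor of at least $25$ at every step. Also $\ell_d+\kappa_j\le7\max(|z_0|,|z_1|)$, because $\kappa_3\le0$. All later scores together are therefore at most $\frac1{28}\cdot\frac{7\lambda}{24}$, whereas correct digits score nonnegative amounts. The total score is strictly less than $U(\nu)$. □

LEMMA 5. *In a legible situation some plan earns $N(\nu)$, provided that either $c\in\{\mathrm{decide},\mathrm{pad}\}$ and $u=0$, or $c=(\rho,l)$ and $u_1=u_2=u_3$.*

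PROOF. Play the digits of the tape in order, whatever the signals. In each series of gates, pass as many times as there have been loads since the last seed, or since the start if there has been no seed, and then stop.

At decide, bet until route $3$ occurs. This happens by the second bet, since a bet sets $e=1$. If the control is not then free, the level has been reset, and the later visits to decide reproduce the betting game from a restart. In particular, after $k$ waits the coin is $1$ with conditional probability $2^{-k}$. Follow the strategy of Lemma 2(a), and make claim $3$ if decide is reached at level $0$. At free, use cash and make no claims.

Almost every run reaches free, so all the mass is absorbed. The total surplus is $0$ by (6), and a claim at level $0$ scores $0$. The total score of the fixed digit sequence is linear in $(z_0,z_1)$, so its values on $\nu_0$ and $\nu_1$ add up to $U(\nu)$. □

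Most priors encode no tape at all. The next proof shows that they are solvable as well.

THEOREM 2. *The model has an optimal policy.*

PROOF. Every successor of a prior is a situation or is concentrated on $\dagger$. By (1) and Lemma 1, it suffices to prove that every situation is solvable.

Suppose not. By (1) there is an infinite sequence of unsolvable situations $\mu^0,\mu^1,\dots$, in which $\mu^{n+1}$ is a successor of $\mu^n$ under a conserving action $a_n$. By Lemma 3(a) they are all working, so no $a_n$ makes a claim. We may discard finitely many initial terms whenever convenient.

After a bet the coin is independent of the place, and it remains so. We may therefore assume either that no $a_n$ is a bet, or that this independence holds in every $\mu^n$. In both cases the vector $z$ of $\mu^{n+1}$ is a positive multiple of the image under $B$ of that of $\mu^n$.

By Lemma 3(b), $0<z_1<z_0$ in every $\mu^n$. The ratios $x_n=z_1/z_0$ thus lie in $(0,1)$ and satisfy $x_{n+1}=3x_n-d_n$, where $d_n$ is the digit of $a_n$. It follows that

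$$0<x_n=\sum_{l\ge0}d_{n+l}\,3^{-l-1}.$$

So infinitely many digits are $1$, every $\mu^n$ is legible, and every digit is correct.

Put $\Delta_n=V(\mu^n)-N(\mu^n)$, and let $\delta_n$ be the surplus at step $n$. A unit of mass earns at most $1$ at $\star$ and at most $3$ elsewhere. Hence, with $u$ and $w$ evaluated at $\mu^n$,

$$\Delta_n\le3(w+u_1+u_2+u_3).\tag{8}$$

If $a_n$ is not a bet, then $\mu^{n+1}$ is the only nonzero successor outside $\dagger$, and (1) and (4) give

$$\Delta_n=\delta_n+\Delta_{n+1}.\tag{9}$$

*Case 1: decide occurs infinitely often.* A stop separates any two visits to decide. We may thus assume that $\mu^0$ has control decide, and that $u=0$ at every such visit.

If $a_n$ is a bet, consider its successor on route $3$. When nonzero, this situation has a known coin, is legible with level $1$, and satisfies $u_1=u_2=u_3$. By Lemma 4 it has $V\le N$. It is solvable, by Lemma 3(a) if its control is free and by Lemma 5 otherwise. So it is not $\mu^{n+1}$, and (9) holds at a bet with $\le$ in place of $=$.

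By (6), the surpluses between consecutive visits to decide have sum at most $0$. Hence $\Delta_0\le\Delta_n$ at every such visit. Since $u=0$ there and $w\to0$, (8) gives $\Delta_0\le0$. Lemma 5 now shows that $\mu^0$ is solvable, a contradiction.

*Case 2: decide occurs finitely often.* Infinitely many digits are $1$, so the control eventually stays in $\{\text{gate},\text{skip}\}$, with infinitely many passes and no stop. We may assume that this holds from the start and that $u_1=0$. Then every $\delta_n$ is $0$, and $u\to0$. By (8) and (9), $\Delta_n\le0$ for all $n$.

Lemma 3(b) gives $u_2>0$ at each gate, and each pass halves $u_3/u_2$. At some gate, therefore, $2u_2>u_3$. Stop there, playing the correct digit, and then use Lemma 5. This earns $N+2u_2-u_3>N$, contradicting $\Delta_n\le0$. □

**6. Markov I-policies are not enough.** We can now prove the main result.

THEOREM 3. *There is an MDP–II in the positive bounded case, with finitely many states, actions and signals and with rational probabilities and rewards, that has an optimal policy but no optimal (nonrandomized, Borel) Markov I-policy. In particular it has no optimal stationary I-policy.*

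PROOF. Take the model of Section 4, which has an optimal policy by Theorem 2. For $t,i\in\mathbb N$ and a tape $y$, define a possibly signed measure $\nu_{t,i,y}$ on $H$. It has mass $\frac12$ at $\star$, no mass at the counter places, and

$$\nu_{t,i,y}(\theta)=\frac1{16}\Big(2^{-t-1}+\frac{100^{-t}}8\,\theta\cdot\big(1,x(y),i,i^2\big)\Big),\qquad\theta\in\Theta .\tag{10}$$

The measure $\nu_{0,1,y}$ is a probability. Let $\varphi^y$ be the prior with control pad, coin $1$, and place distributed as $\nu_{0,1,y}$. By Lemmas 4 and 5, $V(\varphi^y)=N(\nu_{0,1,y})$.

Suppose that the Markov I-policy $(f_n)$ is optimal. From $\varphi^y$, almost all of its runs then have the properties listed in Lemma 4. Such a run never makes claim $4$, which would give the current seed a negative total surplus. It therefore makes no claim while the level is positive. It cannot pass forever at a positive level, since it must reach free. By (6), it stops after exactly as many passes as there were loads.

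Consequently the visits to decide follow the betting game on the tape $y$ until that game ends. One digit is read at each step, so the decision at cell $p$ is made at time $t(p)$. The run cannot reach free before the game ends. Hence the game ends almost surely.

Consider a decision made at time $t$ and position $(i,k)$, with remaining tape $y'=(y_p,y_{p+1},\dots)$. The counter is empty. By (3), the posterior has control decide, place distributed proportionally to $\nu_{t,i,y'}$, and an independent coin with $P(e=1)=2^{-k}$. Call it $\psi(t,i,k,y')$. It retains nothing else about the past, and it is continuous in $y'$.

Let $F(t,i,k,y')$ be the decision given by the entry $b$ of $f_t(\psi(t,i,k,y'))$. Where (10) takes a negative value, put $F=\text{wait}$. Then $F$ is a rule under which the game ends almost surely on every tape. This contradicts Theorem 1. □

The example can also be stated as a problem of reaching a goal. Split $\dagger$ into two observed absorbing states, a goal and a sink, and at each step enter the goal with probability $r^s/3$. This is possible because $r^s$ is at most three times the probability of absorption. The posteriors before absorption are unchanged, and the probability of entering the goal is $J/3$.

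Finally, the word "Borel" cannot be omitted from Theorem 3. From a given prior only countably many posteriors can be reached, so the return of an arbitrary map $f:\Phi\to A$ is well defined. We use the theorem of [1], as quoted in [10]: a positive problem with a countable state space that has an optimal policy has an optimal stationary one.

Well-order the priors, and let $R_\zeta$ be the set of posteriors reachable from the $\zeta$th, including that prior. Choose a map $f_\zeta$ that is optimal on $R_\zeta$, and set $f=f_\zeta$ on $R_\zeta\setminus\bigcup_{\eta<\zeta}R_\eta$. The process never leaves $\bigcup_{\eta<\zeta}R_\eta$ once it has entered, and by induction $f$ is optimal there. Starting in $R_\zeta$, the map $f$ follows the optimal map $f_\zeta$ until it enters that union, and is optimal afterwards. So $f$ is optimal from every prior. The finite model of Section 4 thus has optimal maps from posteriors to actions, but none of them is Borel.
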